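\documentclass[a4paper,oneside,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\calclayout

\newcommand{\R}{\mathbb{R}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title[Classical PINNs for the Euler equations]{Classical PINNs for the Euler Equations:\\ Shocks with Vanishing Strong Residual and the Loss of Local Energy Conservation}
\author{Claude}
\date{Autonomous unpublished manuscript}

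\begin{abstract}
Classical physics informed neural networks (PINNs) minimize an $L^q$ norm of the pointwise PDE residual. Computations for smoothed shock profiles have led to the view that this residual cannot be small for accurate approximations of a shock. We show that this is false for the one-dimensional Euler equations of an ideal gas with adiabatic exponent $1<\gamma<3$. Among bounded flows without vacuum, we determine the $L^1$ limits of smooth flows whose pointwise residual tends to zero. For every $1\le q<\infty$, they are exactly the flows that conserve mass and momentum locally and energy globally. In particular, there are neural networks that converge to the solution of Sod's problem while their classical loss tends to zero. On the other hand, the local energy equation does not survive the limit, and a vanishing loss does not imply a vanishing error, even for a gas at rest.
\end{abstract}
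\maketitle

\section{Introduction}
Physics informed neural networks \cite{RPK} approximate the solution of a PDE by minimizing a norm of its pointwise residual. They are known to perform poorly on hyperbolic conservation laws with shocks. Chaumet and Giesselmann \cite{CG} proposed an explanation. For several families of smoothed standing shocks of the Burgers equation with width $\epsilon$, they showed that the $L^1$ norm of the residual stays away from zero and that its $L^2$ norm grows like $\epsilon^{-1/2}$. They concluded that strong residual norms rule out accurate approximations of shocks for nonlinear conservation laws in general, whatever the size of the network. Following \cite{DMM}, they therefore used dual norms, and applied the resulting method to the Euler equations.

These computations concern approximations that stay close to the range of the exact solution. The loss functional imposes no such restriction. For the Euler equations, the networks in \cite{CG} are only constrained to have positive density and pressure. It is thus natural to ask which flows can be approximated when the classical loss tends to zero and nothing else is assumed.

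The first goal of this paper is to show that shocks can. Every bounded weak solution of the one-dimensional Euler equations that stays away from vacuum and is continuous in time with values in $L^1$, in the setting of Definition \ref{def:target}, is an $L^1$ limit of smooth flows whose residual tends to zero in every $L^q$ with $q<\infty$. There is no restriction on the number or the strength of the shocks. Read as a statement on gas dynamics, this says that arbitrarily small sources, together with an arbitrarily small change of the data, keep the flow smooth on any given time interval, while it follows the shock solution as closely as we wish.

Our second goal is to find all limits. Theorem \ref{thm:main} shows that a vanishing residual enforces the mass equation, the momentum equation and the balance of \emph{total} energy, and nothing more. The local energy equation is lost, although its residual tends to zero strongly and the conservative variables converge strongly. So the classical loss does fail for the Euler equations, but in a different way than expected. It excludes too little, and it does not control the error even when the exact solution is constant.

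The proof builds a microstructure from three mechanisms. A light piston oscillating between two layers of very light gas acts as a material whose pressure can be controlled with almost no residual. Waves in a chain of masses joined by this material transport energy at an arbitrary rate. Finally, the entropy of a gas particle can be changed with almost no residual while its pressure is low, and we arrange for almost all particles to visit low pressures often enough.

The paper is organized as follows. Section \ref{sec:background} reviews related work, and Section \ref{sec:results} states the results. In Section \ref{sec:mixtures} we introduce mixtures of gas and controllable material and realize them by smooth flows. In Section \ref{sec:relax} we show that mixtures can transport energy and change their entropy at small cost. Section \ref{sec:proof} completes the proofs, and Section \ref{sec:discussion} discusses consequences and limitations. Appendix \ref{apx:chain} contains the construction of the waves in the chain.

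\section{Background on Residual Minimization}\label{sec:background}
Error estimates for classical PINNs, such as those in \cite{MM}, need a regular exact solution and have constants that depend on bounds for the network. For discontinuous solutions, the available theory uses weak or entropy based residuals and concerns scalar equations \cite{DMM,CLL,Oub}. Negative results for strong residuals go back to finite element methods, where $L^1$ minimization can miss the shock solution of the Burgers equation \cite{GMP}. The computations of \cite{CG} were extended to travelling viscous profiles of general systems in \cite{OAGF}. Least-squares minimizers for stationary scalar problems are analysed in \cite{ETO}, where they are shown to miss stationary shocks. These negative results treat scalar equations or profiles of a fixed shape, and they are consistent with ours, see Remark \ref{rem:bounded}. We are not aware of an earlier approximation of a genuinely nonlinear shock with vanishing strong residual, or of a characterization of the limits for the Euler equations.

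Our tools come from several sources. Localized plane waves and their iteration are standard in convex integration \cite{MS,DS}. Absorbing a small error by an oscillation whose amplitude is its square root is the idea of Nash \cite{Nash}. The self-similar construction in Lemma \ref{lem:low} is a staircase laminate in the sense of \cite{CFM}. Convex integration has recently been applied to one-dimensional systems with a convex entropy \cite{Krupa}. There it produces rough exact solutions, whereas we construct smooth flows and measure their residual without any negative norm. The oscillator in Section \ref{sec:mixtures} is a variant of the adiabatic piston \cite{NS}. Wave trains in Fermi--Pasta--Ulam chains and their hard-sphere limit are well studied \cite{Herr,HM}. We include a short existence proof, modelled on the iteration over unimodal profiles in \cite{Herr}. Shock-free exact solutions with varying entropy are discussed in \cite{CY}.

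\section{Strong Residuals of the Euler Equations}\label{sec:results}
\subsection{Setting}
We fix $1<\gamma<3$ and write $\kappa\coloneqq\gamma-1\in(0,2)$. Let $D$ be a compact interval and $\Omega\coloneqq[0,T]\times D$. For $u=(\rho,v,p)$ we set $m\coloneqq\rho v$ and $E\coloneqq p/\kappa+\rho v^2/2$. A \emph{smooth flow} is any $u\in C^\infty(\Omega;\R^3)$ with $\rho,p>0$. Its pointwise residual is
\begin{equation}
\res[u]=(\res_1,\res_2,\res_3)\coloneqq\bigl(\rho_t+m_x,\ \ m_t+(\rho v^2+p)_x,\ \ E_t+((E+p)v)_x\bigr).
\end{equation}
We consider solutions whose waves do not reach the boundary.

\begin{definition}[Target Flows]\label{def:target}
The class $\cX$ consists of all $u\in L^\infty(\Omega)\cap C([0,T];L^1(D))$ with $\rho,p\ge c>0$ that have the following property. There are constant states $u_\pm$ and two lines $x_-+v_-t<x_++v_+t$, contained in the interior of $D$ for $0\le t\le T$, such that $u=u_-$ to the left of the first line and $u=u_+$ to the right of the second.
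\end{definition}

\begin{definition}[Approximating Sequence]\label{def:approx}
Smooth flows $u_n$ \emph{approximate} $u\in\cX$ if
\begin{enumerate}
\item $(\rho_n,m_n,E_n)\to(\rho,m,E)$ in $L^1(\Omega)$,
\item $u_n(0,\cdot)$ is uniformly bounded and converges to $u(0,\cdot)$ in $L^1(D)$,
\item $u_n\to u$ uniformly on $[0,T]\times\partial D$.
\end{enumerate}
\end{definition}

\subsection{Main Results}
\begin{theorem}\label{thm:main}
For $u\in\cX$, the following statements are equivalent.
\begin{enumerate}
\item[(a)] There are smooth flows $u_n$ approximating $u$ such that $\res[u_n]\to0$ in $L^q(\Omega)$ for every $1\le q<\infty$.
\item[(b)] There are smooth flows $u_n$ approximating $u$ such that $\res[u_n]\to0$ in $L^1(\Omega)$.
\item[(c)] The flow $u$ satisfies
\begin{equation}\label{eq:massmom}
\rho_t+m_x=0,\qquad m_t+(\rho v^2+p)_x=0
\end{equation}
in the sense of distributions, and for all $t\in[0,T]$
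\begin{equation}\label{eq:total}
\int_DE(t,x)\dd x=\int_DE(0,x)\dd x+t\bigl((E_-+p_-)v_--(E_++p_+)v_+\bigr).
\end{equation}
\end{enumerate}
\end{theorem}

For the data of a given $u\in\cX$ and a weight $\lambda>0$, the classical PINN loss is
\[
\mathcal{L}_q(\tilde u)\coloneqq\|\res[\tilde u]\|^q_{L^q(\Omega)}+\lambda\Bigl(\|(\tilde u-u)(0,\cdot)\|^q_{L^q(D)}+\|\tilde u-u\|^q_{L^q([0,T]\times\partial D)}\Bigr).
\]
By a \emph{network} we mean a triple of $\tanh$ networks for $\rho$, $v$ and $p$, where the softplus function is applied to the outputs for $\rho$ and $p$ to make them positive.

\begin{corollary}\label{cor:pinn}
Let $u\in\cX$ be a weak solution of the Euler equations, for instance the solution of Sod's problem on an interval that contains its waves up to time $T$.
\begin{enumerate}
\item There are networks $u_n$ that approximate $u$ and satisfy $\mathcal{L}_q(u_n)\to0$ for all $q<\infty$.
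\item There are infinitely many $u'\in\cX$, $u'\ne u$, each of which is approximated by networks with $\mathcal{L}_q(u_n)\to0$ for all $q<\infty$. This includes the case where $u$ is constant.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:bounded}
The approximations have to degenerate. Let $s\coloneqq\ln(\rho^\gamma/p)$. For a smooth flow, $(\rho s)_t+(\rho vs)_x$ is the product of $\res[u]$ with the gradient of $\rho s$ in the conservative variables. If the $u_n$ in (b) stay in a compact subset of $\{\rho,p>0\}$, the limit therefore conserves entropy and has no shocks. For scalar laws there are entropies with bounded derivative, so that no bound on the approximations is needed for this argument. For the Euler equations the gradient of the entropy is unbounded, and Theorem \ref{thm:main} shows that the obstruction then disappears entirely.
\end{remark}

\subsection{Reduction to Smooth Targets}
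\begin{lemma}\label{lem:smooth}
Let $u\in\cX$ satisfy \eqref{eq:massmom} and \eqref{eq:total}.
\begin{enumerate}
\item $u$ is the limit in $C([0,T];L^1(D))$ of uniformly bounded smooth flows in $\cX$ that satisfy \eqref{eq:massmom} and \eqref{eq:total} and have the same states $u_\pm$.
\item There are infinitely many flows in $\cX$ that satisfy \eqref{eq:massmom} and \eqref{eq:total} and have the same initial and boundary values as $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the variables $(\rho,m,\Pi)$ with $\Pi\coloneqq\rho v^2+p$. Then \eqref{eq:massmom} is linear, it is preserved by adding $(\Psi_{xx},-\Psi_{tx},\Psi_{tt})$ for any $\Psi$, and $E=\Pi/\kappa-(1/\kappa-1/2)m^2/\rho$.

Suppose that $u'\in\cX$ satisfies \eqref{eq:massmom} and that $d(t)\coloneqq\int_D(E-E')\dd x$ is uniformly small. We correct $u'$ using $\Psi=\beta(t)\chi(x-x_0(t))$, where $x_0$ is the midline of the two lines and $\chi$ is a narrow bump with integral one. The corrected flow has the same total energy as $u$ if and only if $\ddot\beta=\kappa d(t)+N(t,\beta,\dot\beta)$. Here $N(t,0,0)=0$, and near $(\beta,\dot\beta)=0$ the Lipschitz constant of $N(t,\cdot,\cdot)$ depends only on $\chi$, $x_0$ and the upper and lower bounds of $u'$. The solution with $\beta(0)=\dot\beta(0)=0$ thus satisfies $\|\beta\|_{C^2}\le C\sup|d|$.

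For (1), extend $u$ by $u_\pm$ and average $(\rho,m,\Pi)\bigl((1-\epsilon)t+\epsilon t',(1-\epsilon)x+\epsilon x'\bigr)$ against a smooth probability density in $(t',x')\in(0,T)\times(-1,1)$. The result $u'$ is smooth, satisfies \eqref{eq:massmom}, and converges to $u$ in $C([0,T];L^1(D))$. By Jensen's inequality, $\rho',p'\ge c$. It belongs to $\cX$ after moving the two lines outwards slightly. The function $d$ is smooth because of \eqref{eq:total}, and it tends to zero uniformly. We then apply the correction.

For (2), let $u'$ be obtained from $u$ by a small smooth $\Psi$ with compact support in $t>0$, between the two lines and away from the support of the correction. Then $d$ and $\beta$ vanish for small $t$, and different choices of $\Psi$ give different flows.
\end{proof}

\section{Mixtures}\label{sec:mixtures}
From now on, $q\ge2$ is a fixed integer.

\subsection{States and Cost}
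We work with a Lagrangian mass coordinate $y$. A \emph{state} is a vector $z=(V,v,P,\cE,\cF)\in\R^5$, consisting of specific volume, velocity, pressure, energy and energy flux. We set
\[
e\coloneqq\cE-\tfrac12v^2,\qquad J\coloneqq\cF-Pv,\qquad \theta\coloneqq\frac{PV}{e},\qquad \hat J\coloneqq\frac{JV}{e^{3/2}},
\]
and $\cO\coloneqq\{z: V>0,\ e>0,\ \kappa<\theta<2\}$. The conservation laws are
\begin{equation}\label{eq:L}
V_t=v_y,\qquad v_t+P_y=0,\qquad \cE_t+\cF_y=0.
\end{equation}
Given the first two, the third is equivalent to $e_t+PV_t+J_y=0$. The Euler equations correspond to $\theta=\kappa$ and $J=0$. We think of $J$ as an unwanted heat flux. Values $\theta>\kappa$ will be produced by kinetic energy on a small scale.

A part of the volume is occupied by gas with entropy variable $S>0$. Its volume is $W\coloneqq SP^{-1/\gamma}$. The remaining volume $V^*\coloneqq V-W$ carries no mass and has the energy $e^*\coloneqq e-PW/\kappa$.

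\begin{definition}[Mixture]
A pair $(z,S)$ with $V,e,S>0$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
\kappa\le\theta<2\qquad\text{and}\qquad W<bV,\quad\text{where } b\coloneqq\frac{\kappa(2-\theta)}{(2-\kappa)\theta}\in(0,1].
\end{equation}
It is \emph{strictly admissible} if also $\theta>\kappa$. A \emph{mixture} on a closed rectangle $R$ is a smooth admissible pair $(z,S)$ that satisfies the first two equations in \eqref{eq:L}. Its \emph{cost} is
\[
\cost\coloneqq\iint_R|Q|^qW^{1-q}+|Q^*|^q(V^*)^{1-q}\dd y\dd t,
\]
where the heating rates of the two components are
\begin{equation}\label{eq:heat}
Q\coloneqq\frac{(PW)_t}{\kappa}+PW_t=\frac{\gamma}{\kappa}\,PW\,\frac{S_t}{S},\qquad Q^*\coloneqq e^*_t+PV^*_t=e_t+PV_t-Q.
\end{equation}
\end{definition}
A direct computation shows that \eqref{eq:adm} implies $V^*>0$, $e^*>0$ and $\kappa\le PV^*/e^*<2$.

\subsection{Realization by Smooth Flows}
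Let $\bar u\in\cX$ be smooth and satisfy \eqref{eq:massmom} and \eqref{eq:total}. Let $Y$ be the mass between the two lines, and let $\bar X(t,y)$ be the position of the particle that has mass $y\in[0,Y]$ between itself and the left line. We write $\bar V=\bar X_y$, $\bar v=\bar X_t$ and $\bar P$ for the Lagrangian fields on $R=[0,T]\times[0,Y]$.

\begin{proposition}\label{prop:real}
Let $(z_n,S_n)$ be mixtures on $R$ with the following properties.
\begin{enumerate}
\item $(V_n,v_n,P_n)=(\bar V,\bar v,\bar P)$ near $\partial R$, and $\theta_n=\kappa$ for small $t$.
\item $(V_n,W_n,v_n,P_n)\to(\bar V,\bar V,\bar v,\bar P)$ in measure, and $W_n(0,\cdot)\to\bar V(0,\cdot)$ uniformly.
\item The costs $\cost_n$ tend to zero.
\end{enumerate}
Then there are smooth flows $u_n$ approximating $\bar u$ with $\res[u_n]\to0$ in $L^q(\Omega)$. The bound on $u_n(0,\cdot)$ depends only on $\sup|\bar u|$.
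\end{proposition}

\begin{proof}
We fix $n$ and drop the index. Let $X$ satisfy $X_y=V$, $X_t=v$ and $X(0,\cdot)=\bar X(0,\cdot)$, and let $\theta=\kappa$ on $[0,t_0]$. We choose small parameters
\[
h,\ M,\ \beta,\ \delta,\ \epsilon,\ \eta,\ \rho_0
\]
in this order. Constants may depend on the mixture and on parameters chosen earlier.

The flow will consist of layers, separated by smooth curves that move with the flow and across which $v$ and $p$ are continuous. A \emph{slab} is a layer described by a position $\xi(t,y)$ and a pressure $\pi(t,y)$, where $y$ is a mass variable. Its density is $1/\xi_y$, and
\begin{equation}\label{eq:slab}
\res_1=0,\qquad \res_2=\frac{\xi_{tt}+\pi_y}{\xi_y},\qquad \res_3=\xi_t\res_2+\frac1\kappa\Bigl(\pi_t+\gamma\pi\frac{\xi_{ty}}{\xi_y}\Bigr),\qquad \dd x=\xi_y\dd y.
\end{equation}

\emph{Step 1: Slabs and gaps.} Let $h=Y/N$ and $y_j=jh$. For $y\in[y_{j-1},y_j]$ we take the slab
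\[
\xi(t,y)=X(t,y_{j-1})+\int_{y_{j-1}}^yW\dd y',\qquad \pi=P.
\]
The constant states $u_\pm$ form two further slabs. By \eqref{eq:slab}, $\res=(0,0,Q/W)+O(h)$ in the inner slabs. To the right of the $j$-th slab there remains a gap of length $L_j=\int_{y_{j-1}}^{y_j}V^*\dd y$. We assign to it
\[
P_j\coloneqq P(t,y_j),\quad \vartheta_j\coloneqq\frac{PV^*}{e^*}(t,y_j)\in[\kappa,2),\quad e_j\coloneqq\frac{P_jL_j}{\vartheta_j},\quad Q_j\coloneqq\dot e_j+P_j\dot L_j.
\]
Then $Q_j/L_j=(Q^*/V^*)(t,y_j)+O(h)$. We will fill each gap so that its residual is close to $(0,0,Q_j/L_j)$. The integral of $|\res|^q$ is then close to $\cost$. In Steps 2 to 4 we consider one gap $[a(t),a(t)+L(t)]$, with $L=L_j$.

\emph{Step 2: A piston.} Let
\[
\Phi(Z)\coloneqq\frac{(1+Z)^{-\kappa}+(1-Z)^{-\kappa}}{2\kappa},\qquad |Z|<1.
\]
This function is even and uniformly convex. The solution of $Z''=-\Phi'(Z)$ with amplitude $r\in[0,1)$ has a frequency $\nu(r)>0$. We rescale it to a $2\pi$-periodic function $Z(r,\sigma)$ with $Z(r,0)=r$. Both $\nu$ and $Z$ are smooth, and
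\[
Z(r,\sigma+\pi)=-Z(r,\sigma),\qquad \tfrac12\nu^2Z_\sigma^2+\Phi(Z)=\Phi(r).
\]
Let $\langle\cdot\rangle$ be the mean over $\sigma$. We have $\frac12\bigl((1+Z)^{-\gamma}+(1-Z)^{-\gamma}\bigr)=\kappa\Phi+Z\Phi'$ and $\langle Z\Phi'\rangle=\nu^2\langle Z_\sigma^2\rangle$. Hence
\[
\Theta(r)\coloneqq\frac{\langle(1\pm Z)^{-\gamma}\rangle}{\Phi(r)}=2-(2-\kappa)\frac{\langle\Phi(Z)\rangle}{\Phi(r)}.
\]
By convexity, $\Phi(r)-\Phi(Z)$ lies between $(1-|Z|/r)(\Phi(r)-\Phi(0))$ and $\Phi(r)-\Phi(0)$. The orbit therefore spends at most the fraction $2\sqrt{s}$ of its period in $\{|Z|>(1-s)r\}$. Thus $\Theta(r)\to2$ as $r\to1$, while $\Theta(0)=\kappa$.

Fix $r_*<1$ with $\Theta(r_*)\ge\max\vartheta_j$. Approximating $\vartheta_j$ by step functions, we find a smooth $r\colon[0,T]\to[0,r_*]$ with $r=0$ on $[0,t_0]$ and $\|\Theta(r)-\vartheta_j\|_{L^1}\le\delta$. We define
\[
B\coloneqq\frac{e_j}{L\Phi(r)},\qquad \phi(t)\coloneqq\int_0^t2\nu(r)\sqrt{B/L}\dd t',\qquad Z=Z\bigl(r(t),\phi(t)/\epsilon\bigr),\qquad L^\pm\coloneqq\frac L2(1\pm Z).
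\]
We place a point mass $\epsilon^2$, the piston, at $x_0\coloneqq a+L^+$. By the choice of $\phi$,
\[
f\coloneqq\epsilon^2\ddot x_0+2B\Phi'(Z)=\epsilon G_1(t,\phi/\epsilon)+\epsilon^2G_2(t,\phi/\epsilon),
\]
where the $G_i$ are smooth and $2\pi$-periodic in $\sigma$, and $G_1(t,\sigma+\pi)=-G_1(t,\sigma)$. The pressures to the left and to the right of the piston will be $P^+$ and $P^-$, where
\[
P^\pm\coloneqq B(1\pm Z)^{-\gamma}\pm f/2,\qquad\text{so that}\qquad \epsilon^2\ddot x_0=P^+-P^-.
\]
For small $\epsilon$, the functions $P^\pm$ and $L^\pm$ have positive upper and lower bounds that do not depend on $\delta$. We write $o(1)$ for quantities that tend to zero uniformly when first $\epsilon\to0$ and then $\delta\to0$. The mean of $B(1\pm Z)^{-\gamma}$ over $\sigma$ is $\Theta(r)e_j/L$, and $\dot\phi>0$. Thus, for each fixed smooth $\varphi$,
\begin{equation}\label{eq:avg}
\int_0^t(P^\pm-P_j)\varphi\dd t'=o(1).
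\end{equation}
We claim that
\begin{equation}\label{eq:defect}
\Delta^\pm(t)\coloneqq\Bigl[\frac{P^\pm L^\pm}{\kappa}\Bigr]_0^t+\int_0^tP^\pm\dot L^\pm-\frac{Q_j}{L}L^\pm\dd t'=o(1).
\end{equation}
In $\dot\Delta^\pm=(L^\pm\dot P^\pm+\gamma P^\pm\dot L^\pm)/\kappa-Q_jL^\pm/L$, the terms of order $1/\epsilon$ cancel. What remains is $d^\pm(t,\phi/\epsilon)+O(\epsilon)$, where $d^-(t,\sigma)=d^+(t,\sigma+\pi)$ by the symmetries of $Z$ and $G_1$. Hence $\Delta^+-\Delta^-=O(\epsilon)$. For the sum we use
\begin{gather*}
P^+\dot L^++P^-\dot L^-=\frac{\mathrm d}{\mathrm dt}\frac{\epsilon^2\dot x_0^2}{2}-P^+\dot a+P^-(\dot a+\dot L),\\
\frac{P^+L^++P^-L^-}{\kappa}+\frac{\epsilon^2\dot x_0^2}{2}=BL\Bigl(\Phi(Z)+\frac{\nu^2Z_\sigma^2}{2}\Bigr)+O(\epsilon)=e_j+O(\epsilon).
\end{gather*}
With \eqref{eq:avg} this gives $\Delta^++\Delta^-=[e_j]_0^t+\int_0^t(P_j\dot L-Q_j)\dd t'+o(1)=o(1)$, which proves \eqref{eq:defect}.

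\emph{Step 3: Two plates.} To shield the slabs from the oscillating pressure, we place point masses $M$ at $a+\alpha^+$ and $a+L+\alpha^-$, where
\[
M\ddot\alpha^\pm=\pm(P_j-P^\pm),\qquad \alpha^\pm(0)=\dot\alpha^\pm(0)=0.
\]
By \eqref{eq:avg}, $\alpha^\pm$ and $\dot\alpha^\pm$ are $o(1)$. Moreover $|\ddot\alpha^\pm|\le C/M$, with $C$ independent of $\delta$ and $\epsilon$. The plates obey Newton's law if the pressures on their outer sides are $P_j+M\ddot a$ and $P_j-M(\ddot a+\ddot L)$. We arrange this by changing the pressures in the adjacent slabs by $O(M)$ in $C^1$.

We also add $\alpha^\pm(t)\chi(y)$ to the positions of these slabs. Here $\chi$ equals one at the end that touches the plate and is supported in an interval of length $\beta$. By \eqref{eq:slab}, the residual in the slabs changes by $O(M)+o(1)$, and by $O(1/M)$ on a set of measure $O(\beta)$. This is small in $L^q$.

\emph{Step 4: Two springs.} The intervals between the piston and the plates have lengths $l^\pm=L^\pm\mp\alpha^\pm$. Define $e^\pm$ by
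\[
\dot e^\pm=\frac{Q_j}{L}l^\pm-P^\pm\dot l^\pm,\qquad e^\pm(0)=\frac{P^\pm l^\pm}{\kappa}(0).
\]
By \eqref{eq:defect} and Step 3, $\kappa e^\pm-P^\pm l^\pm=o(1)$. Let $s\in[0,1]$ be the affine coordinate on the respective interval. We fill the interval with
\[
\rho=\rho_0,\qquad p=P^\pm+6s(1-s)\Bigl(\frac{\kappa e^\pm}{l^\pm}-P^\pm\Bigr).
\]
Then $p>0$, $p_x=o(1)$ and $\int p\dd x=\kappa e^\pm$. We define $v$ by
\begin{equation}\label{eq:spring}
p_t+\gamma(pv)_x=\kappa Q_j/L,
\end{equation}
with $v$ equal to the velocity of the left end point at that point. Since $p=P^\pm$ at both end points,
\[
\int p_t\dd x=\kappa\dot e^\pm-P^\pm\dot l^\pm=\kappa Q_jl^\pm/L-\gamma P^\pm\dot l^\pm.
\]
So $v$ also has the correct value at the right end point. As $p$ and $v$ do not depend on $\rho_0$, the residual is $(0,p_x,Q_j/L)+O(\rho_0)$, as required.

\emph{Step 5: Giving width to the point masses.} Let $\omega(t)\coloneqq\eta+\chi_0(t)^{2q}$, where $0\le\chi_0\le1$ is smooth, $\chi_0(0)=1$, and $\chi_0=0$ for $t\ge t_0$. We replace each piston and plate by a slab with the same mass and with specific volume $\omega(t)$. Its pressure is linear in the mass variable and continuous across its ends. To make room, we shift every point to the right by $\omega(t)\mathfrak m$, where $\mathfrak m=O(M)$ is the total mass of pistons and plates to its left. This changes the residual by $O(M)$ in the old slabs, and by $\dot\omega\mathfrak m\,p_x+O(\rho_0)$ in the springs.

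For $t\ge t_0$, Newton's law gives $\res_2=0$ in the new slabs. There $\res_3=\pi_t/\kappa$ is independent of $\eta$, and the new slabs have total width $O(\eta)$. For $t\le t_0$ we have $Z=0$ and $P^\pm=P_j+O(\epsilon^2)$ in $C^1$. So \eqref{eq:slab} gives $|\res|\le C\bigl(1+(|\dot\omega|+|\ddot\omega|)/\omega\bigr)$, with $C$ independent of $M$ and all later parameters. Since $|\dot\omega|+|\ddot\omega|\le C\omega^{1-1/q}$, these times contribute $O(M)$ to the integral of $|\res|^q$.

\emph{Step 6: Smoothing.} The flow is now piecewise smooth, $v$ and $p$ are Lipschitz, and $\rho$ jumps only across finitely many disjoint smooth curves with speed $v$. We mollify $(\rho,v,p)$ in $x$, which gives a smooth flow. As $v$ is Lipschitz and equals the speed of the curves, $\res_1$ remains bounded when the mollification radius tends to zero. So do
\[
\res_2=v\res_1+\rho(v_t+vv_x)+p_x,\qquad \res_3=v\res_2-\tfrac12v^2\res_1+(p_t+vp_x+\gamma pv_x)/\kappa.
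\]
They converge pointwise away from the curves, and hence in $L^q$. Altogether, we obtain a smooth flow $u_n$ with $\|\res[u_n]\|_{L^q}^q\le\cost_n+1/n$.

\emph{Step 7: Convergence.} We may assume that position, velocity, specific volume and pressure of the slabs from Step 1 are uniformly within $1/n$ of $X_n,v_n,W_n,P_n$, and that the outer states are within $1/n$ of $u_\pm$. Since $V_n\to\bar V$ in measure and both have the same integral, $V_n\to\bar V$ in $L^1(R)$, and so $X_n\to\bar X$ in $L^1(R)$. Thus the four slab quantities are close to $\bar X,\bar v,\bar V,\bar P$ outside a subset of $R$ of small measure. The slab parametrization is injective, and its Jacobian is the specific volume. The image of the good set therefore fills the region between the two lines up to a small measure. As $\bar u$ is uniformly continuous, $u_n\to\bar u$ in measure, provided that the mollification radii are small enough. The same argument applies at $t=0$.

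At $t=0$, the density is at most one in springs, pistons and plates. Their pressures and velocities are close to those of the neighbouring slabs. For the springs this follows from \eqref{eq:spring}, which bounds $v_x(0,\cdot)$ independently of $h$. This proves (2) and (3) of Definition \ref{def:approx}.

Finally, we integrate $\res_1$ and $\res_3$ over $[0,t]\times D$ and use \eqref{eq:massmom} and \eqref{eq:total} for $\bar u$. We find that the integrals of $\rho_n$ and $E_n$ over $\Omega$ converge to those of $\bar\rho$ and $\bar E$. By Scheff\'e's lemma, $\rho_n$ and $E_n$ converge in $L^1(\Omega)$. So does $m_n$, because $|m_n|\le\rho_n/2+E_n$.
\end{proof}

\section{Removing Heat Flux and Cost}\label{sec:relax}
\subsection{Perturbations}
For all functions $\psi$ and $H$, the field
\[
\cD(\psi,H)\coloneqq(\psi_{yy},\ \psi_{ty},\ -\psi_{tt},\ H_y,\ -H_t)
\]
solves \eqref{eq:L}. A \emph{perturbation} of $z$ on a set $U$ is a field $z+\cD(\psi,H)$ with $\psi,H$ smooth and compactly supported in the interior of $U$. For $V_0,e_0>0$ and $v_0\in\R$, the map
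\begin{equation}\label{eq:sym}
(V,v,P,e,J)\mapsto\Bigl(V_0V,\ v_0+\sqrt{e_0}\,v,\ \frac{e_0}{V_0}P,\ e_0e,\ \frac{e_0^{3/2}}{V_0}J\Bigr),
\end{equation}
combined with a rescaling of time, preserves \eqref{eq:L} and maps perturbations to perturbations. It leaves $\theta$ and $\hat J$ unchanged, as well as the relative distance
\[
\operatorname{d}(z,z')\coloneqq\frac{|V'-V|}{V}+\frac{|v'-v|}{\sqrt e}+\frac{|P'-P|V}{e}+\frac{|e'-e|}{e}.
\]
A \emph{wave direction} is a vector $(\xi_2^2a,\ \xi_1\xi_2a,\ -\xi_1^2a,\ \xi_2a',\ -\xi_1a')$ with $a,a'\in\R$ and $\xi\in\R^2$.

\begin{lemma}\label{lem:plane}
Let $z_0=fz_1+(1-f)z_2$, where $0<f<1$ and $z_1-z_2$ is a wave direction. Let $U$ be open and bounded, and let $\epsilon>0$. Then there is a perturbation of $z_0$ on $U$ with values in the $\epsilon$-neighbourhood of the segment $[z_1,z_2]$. It equals $z_1$ and $z_2$ on open sets of measure at least $(1-\epsilon)f|U|$ and $(1-\epsilon)(1-f)|U|$, respectively.
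\end{lemma}
\begin{proof}
Let $G$ be smooth and periodic, with $G''$ a slightly smoothed step function taking the values $1-f$ and $-f$. Take $\psi=\mu^{-2}a\chi G(\mu\xi\cdot(t,y))$ and $H=\mu^{-1}a'\chi G'(\mu\xi\cdot(t,y))$, where $\chi$ is a cutoff and $\mu$ is large.
\end{proof}

\subsection{Small Fluxes}
\begin{lemma}\label{lem:small}
There is a constant $C_0$ with the following property. Let $z\colon R\to\cO$ be a smooth solution of \eqref{eq:L} on a rectangle $R=[t_1,t_2]\times[y_1,y_2]$. Assume that $J$ has compact support in the interior and that $\varrho\coloneqq\sup|\hat J|^{1/2}\le1$. Then for every $\epsilon>0$ there is a perturbation $z'$ with
\[
\operatorname{d}(z,z')\le C_0\varrho+\epsilon,\qquad |J'|+\Bigl|\int_{t_1}^tJ'_y\dd t'\Bigr|\le\epsilon.
\]
\end{lemma}
Adding $\int_{t_1}^tJ'_y\dd t'$ to $\cE'$ and subtracting $J'$ from $\cF'$, we obtain a solution of \eqref{eq:L} with $J=0$. It agrees with $z$ near $t=t_1$, and its components $V,v,P$ agree with those of $z$ near $\partial R$. We refer to this as \emph{removing the flux exactly}.

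\begin{proof}
We first add one wave, with a smooth speed $c(t,y)\ne0$ and a compactly supported amplitude $A(t,y)$. Extend $c$ to a bounded smooth function and solve $\phi_t+c\phi_y=0$ with $\phi(t_1,y)=y$. Then $\phi_y>0$, and $\phi_t\ne0$ on $R$. Put
\[
a\coloneqq A\cos\sigma,\qquad g\coloneqq-(P+cv)a+c^2\bigl(a^2-\tfrac12A^2\bigr),
\]
and let $G(t,y,\sigma)$ be the periodic primitive of $g$ in $\sigma$ with mean zero. We evaluate at $\sigma=\mu\phi$ and take $\psi=-(\mu\phi_y)^{-2}a$ and $H=(\mu\phi_y)^{-1}G$. Then
\[
\cD(\psi,H)=(a,\,-ca,\,-c^2a,\,g,\,cg)+O(1/\mu).
\]
For the new state this gives
\[
e'=e-Pa+\tfrac12c^2(a^2-A^2)+O(1/\mu),\qquad J'=J-\tfrac12c^3A^2+r.
\]
The remainder $r$ is a finite sum of terms $\mu^{-k}f(t,y)\mathrm{e}^{\mathrm{i}l\mu\phi}$ with $k\ge1$ and $l\in\mathbb Z$. Integrating by parts in $t$ when $l\neq0$, we see that both $r$ and $\int_{t_1}^tr_y\dd t'$ are $O(1/\mu)$.

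We may assume $\varrho>0$. We add two such waves, one after the other, with
\[
c_\pm=\pm\sqrt e/V,\qquad A_\pm=V\Bigl(\chi\varrho\pm\frac{\hat J}{2\varrho}\Bigr).
\]
These are computed from the original state, and $\chi$ is a cutoff that equals one on the support of $J$. Then $\frac12c_+^3A_+^2+\frac12c_-^3A_-^2=J$ and $|A_\pm|\le\frac32\varrho V$. Since $PV<2e$, the estimates follow for large frequencies.
\end{proof}

\subsection{Large Fluxes}
Lemma \ref{lem:small} moves the state by about $|\hat J|^{1/2}$, which would take it out of $\cO$ if the flux is large. In that case we use the following periodic patterns, which are constructed in Appendix \ref{apx:chain}. They have almost no heat flux, but a prescribed mean energy flux.

\begin{lemma}\label{lem:cell}
Let $0<\delta<(2-\kappa)/8$, $K\ge1$ and $\epsilon>0$. There is a compact set $\cK\subset\cO$, on which $\kappa+\delta/2\le\theta\le2-\delta/2$ and $|\hat J|\le\epsilon$, with the following property. For each $z_0=(1,0,\theta_0,1,0)$ with $\kappa+\delta\le\theta_0\le2-\delta$, there is a smooth family $z^s\colon\R^2\to\cK$, $|s|\le K$, of solutions of \eqref{eq:L}, periodic in $t$ and $y$ with periods independent of $s$, such that
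\begin{enumerate}
\item $z^0\equiv z_0$, and the mean of $z^s$ is $(1,0,\theta_0,1,s)$,
\item $\operatorname{d}(z_0,z^s)\le\delta$ outside a periodic union of time intervals, which is independent of $s$ and has density at most $\delta$.
\end{enumerate}
\end{lemma}

We call $z'$ \emph{$C$-comparable} to $z$ if $V'/V$ and $e'/e$ lie in $[1/C,C]$, $|v'-v|\le C\sqrt e$, and $\kappa+1/C\le\theta'\le2-1/C$.

\begin{proposition}\label{prop:flux}
For $0<\delta<(2-\kappa)/8$ and $K\ge1$ there is $C_1=C_1(\gamma,\delta,K)$ with the following property. Let $z\colon R\to\cO$ be a smooth solution of \eqref{eq:L} on a rectangle, with $\kappa+\delta\le\theta\le2-\delta$ and $|\hat J|\le K$. Assume that $J$ has compact support in the interior. Then for every $\epsilon>0$ there is a perturbation $z'$ that is everywhere $C_1$-comparable to $z$, has $|J'|\le\epsilon$, and satisfies $\operatorname{d}(z,z')\le2\delta$ outside a set of measure $2\delta|R|$.
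\end{proposition}

\begin{proof}
We apply Lemma \ref{lem:cell} with $\delta$, $4K$ and a number $\epsilon_1$ that depends only on $\gamma$ and $\delta$ and is fixed below.

First we split the flux into pieces with small disjoint supports. Write $1=\chi_1(y)+\chi_2(y)$, where each $\chi_i\geq 0$ is a sum of bumps with disjoint supports of length at most $h$. Let $\omega_1,\omega_2$ be smooth periodic functions with disjoint supports, mean one and $0\le\omega_i\le3$. Let $G_i$ be a periodic primitive of $\omega_i-1$. We add $\cD(0,H)$ with $H=-\mu^{-1}J\sum_i\chi_i(y)G_i(\mu t)$. Up to $O(1/\mu)$, this leaves $V,v,P,e$ unchanged and replaces $J$ by
\[
\tilde J\coloneqq J\sum_i\chi_i(y)\omega_i(\mu t).
\]
The function $\tilde J$ is supported in finitely many disjoint rectangles of diameter $O(h+1/\mu)$.

On each of them we freeze $(V,v,P,e)$ at a value $(V_0,v_0,P_0,e_0)$ of $z$, and we transform the family from Lemma \ref{lem:cell} to this base state by \eqref{eq:sym}. Put $s(t,y)\coloneqq\tilde JV_0/e_0^{3/2}$. Then $|s|\le4K$ if the rectangles are small.

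A doubly periodic solution of \eqref{eq:L} with mean zero has the form $\cD(\psi,H)$ with doubly periodic $\psi$ and $H$. Indeed, closed one-forms with mean zero on a torus are exact. We apply this to the three equations, which gives potentials $X$, $B$ and $H$ with mean zero, and then to $X\dd y+B\dd t$. So $z^s$ minus its mean equals $\cD(\psi^s,H^s)$, where the potentials are smooth in $s$ and vanish for $s=0$. We add
\[
\cD\bigl(\mu_1^{-2}\psi^{s(t,y)}(\mu_1t,\mu_1y),\ \mu_1^{-1}H^{s(t,y)}(\mu_1t,\mu_1y)\bigr),
\]
whose support lies in that of $\tilde J$. Choose $h$ small, then $\mu$ large, then $\mu_1$ large. On each rectangle the result is uniformly as close as we wish to $z^{s(t,y)}(\mu_1t,\mu_1y)$. Elsewhere it is as close as we wish to $z$ with $J$ replaced by zero.

The new field has $|\hat J|\le2\epsilon_1$ and $\kappa+\delta/3\le\theta\le2-\delta/3$. It is comparable to $z$ with a constant determined by $\cK$. Its distance from $z$ is at most $3\delta/2$ outside a set of measure $2\delta|R|$. We conclude by Lemma \ref{lem:small}, having fixed $\epsilon_1$ so that $C_0\sqrt{2\epsilon_1}$ is a sufficiently small multiple of $\delta$.
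\end{proof}

\subsection{Low Pressure}
By \eqref{eq:heat}, changing $S$ is cheap where $P$ is small. The next lemma produces pressures below $p_*$ on a set whose measure is proportional to $p_*$. This rate is what allows us to treat all $q<\infty$.

\begin{lemma}\label{lem:low}
Let $\cK$ be a compact set of strictly admissible pairs with $J=0$, and let $\delta>0$. There is $c_0>0$ such that, for arbitrarily small values of $p_*>0$, there is a compact set $\cK_*\supset\cK$ of strictly admissible pairs with $J=0$ that has the following property. For all $(z_0,S)\in\cK$ and $\epsilon>0$ there is a perturbation $z$ of the constant $z_0$ on the unit square such that
\begin{enumerate}
\item $(z,S)$ takes values in the $\epsilon$-neighbourhood of $\cK_*$,
\item $|z-z_0|\le\delta$ outside a set of measure $\delta$,
\item the open set $\{P<p_*,\ V>2W\}$ has measure at least $c_0p_*$.
\end{enumerate}
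\end{lemma}

\begin{proof}
\emph{Step 1: A staircase.} At first we disregard $S$. Let $z_0=(1,0,\theta,1,0)$, with $\theta$ in a compact subinterval of $(\kappa,2)$. For small $\lambda>0$ put $\sigma\coloneqq\lambda^{-1/\gamma}$ and $c\coloneqq\sqrt{\theta(1-\lambda)/(\sigma-1)}$. Define a state $z_1$ by
\[
V_1=\sigma,\qquad v_1=-c(\sigma-1),\qquad P_1=\lambda\theta,\qquad e_1=\lambda\sigma,\qquad \cF_1=c(\cE_1-1).
\]
Then $z_1-z_0$ is a wave direction with $\xi=(-c,1)$, we have $\theta_1=\theta$, and $|z_1-z_0|\le C\sigma$. Define $z_2$ by $z_0=4\lambda z_1+(1-4\lambda)z_2$. As $\lambda\sigma\to0$ for $\lambda\to0$, we can fix $\lambda$ such that $z_2\in\cO$.

Along $[z_1,z_2]$, the function $2e-PV$ is affine and $PV$ is concave. Hence $PV-\kappa e=(1-\frac\kappa2)PV-\frac\kappa2(2e-PV)$ is concave, and the whole segment lies in $\cO$. Further, $z_1$ is the midpoint of two states that differ only in $\cF$, one of which has $J=0$. Their difference is a wave direction as well. Two applications of Lemma \ref{lem:plane} give a perturbation of $z_0$, on any bounded open set, with values in a fixed compact subset of $\cO$. On an open subset of relative measure at least $\lambda$, it equals the constant state with
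\[
(V,v,P,e,J)=(\sigma,\ v_1,\ \lambda\theta,\ \lambda\sigma,\ 0).
\]
This state is an image of $z_0$ under \eqref{eq:sym}, and it has the same value of $PV^\gamma$. We repeat the construction on this subset, $k$ times in total. By the symmetry, $\theta$ stays in a compact subinterval of $(\kappa,2)$, $\hat J$ stays bounded, and $PV^\gamma$ stays bounded below, all uniformly in $k$. So Proposition \ref{prop:flux} applies with a constant that is independent of $k$.

Using \eqref{eq:sym} once more, we obtain the following for each state $\tilde z\in\cO$ with $\tilde J=0$ and $\tilde\theta$ in the given interval. For all $k$ and $\epsilon$, there is a perturbation of $\tilde z$ on the unit square with $|J|\le\epsilon$ and
\begin{equation}\label{eq:stair}
\kappa+\frac1{C_2}\le\theta\le2-\frac1{C_2},\qquad PV^\gamma\ge\frac{\tilde P\tilde V^\gamma}{C_2},\qquad \bigl|\{P<C_2\lambda^k\tilde P\}\bigr|\ge\lambda^k.
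\end{equation}
The constant $C_2$ does not depend on $k$, $\epsilon$ or $\tilde z$. The values of $(V,v,P,e)$ lie in a compact set with $V,e>0$, which depends on $k$ and on bounds for $\tilde z$, but not on $\epsilon$.

\emph{Step 2: A cavity.} Now let $(z_0,S)\in\cK$. Let $z_0^{(s)}$ be the state obtained from $z_0$ by multiplying $V$ and $e$ by $s$. These states lie on a line in a wave direction, and they have $J=0$ and the same $\theta$. For a small $\delta_1>0$, the pairs $(z_0^{(s)},S)$ with $s\ge1-\delta_1$ are strictly admissible.

Take $\tilde z=z_0^{(N)}$ in Step 1. Then \eqref{eq:stair} gives $W/V=S(PV^\gamma)^{-1/\gamma}\le C/N$, and it bounds $b$ from below. We fix $N\ge2$ so large that $W<bV/2$ for all states from Step 1 and all $k$.

We apply Lemma \ref{lem:plane} to the segment from $z_0^{(1-\delta_1)}$ to $z_0^{(N)}$. The latter state has the weight $f=\delta_1/(N-1+\delta_1)$, and (2) holds if $\delta_1$ is small. In the open set where the field equals $z_0^{(N)}$, we choose finitely many disjoint squares of total measure at least $f/2$. In each of them we insert a scaled copy of the perturbation from Step 1. With $p_*\coloneqq C_2\lambda^k\max_{\cK}P$, we obtain (3), with $c_0$ independent of $k$. The last sentence of Step 1 gives (1).
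\end{proof}

\begin{proposition}\label{prop:cost}
Let $(z,S)$ be a strictly admissible mixture on a rectangle $R$ that solves \eqref{eq:L} with $J=0$, and let $\delta>0$. Then there is another such mixture $(z',S')$ with cost at most $\delta$, such that $|S'-S|\le\delta$ everywhere and $|z'-z|\le2\delta$ outside a set of measure $\delta|R|$. The two mixtures agree near the initial side of $R$, and their components $V,v,P$ agree near $\partial R$.
\end{proposition}

\begin{proof}
For solutions of \eqref{eq:L} with $J=0$ we have $Q^*=-Q$. The integrand of the cost is then
\begin{equation}\label{eq:density}
(\gamma/\kappa)^q\,P^q\,W\,\bigl(1+(W/V^*)^{q-1}\bigr)\,|S_t/S|^q.
\end{equation}
We apply Lemma \ref{lem:low} to the range $\cK$ of $(z,S)$. We choose $p_*$, $\epsilon$, $h$ and a large integer $k$, in this order. Below, $C$ is independent of these parameters, and $C_*$ may depend on $p_*$.

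We tile $R$ by squares of side $h$, leaving a margin of measure $O(h)$ along $\partial R$. Consider one square, with coordinates $[0,h]^2$. Let $\zeta$ be the increment $z-z_0$ given by Lemma \ref{lem:low} for the value of $(z,S)$ at its centre. Choose a smooth $0\le w\le1$ with compact support in the set from (3) and in the open unit square, such that $\iint w\ge c_0p_*/2$. Extend $\zeta$ and $w$ periodically. In the $i$-th row $ih/k\le t\le(i+1)h/k$, we add to $z$ the field
\[
\zeta(kt/h,\ ky/h+i/k),
\]
keeping only those copies of $\zeta$ that lie completely in the square. Let $\tilde w$ be defined from $w$ in the same way. If $y$ has distance at least $h/k$ from $0$ and $h$, then $h^{-1}\int_0^h\tilde w(t,y)\dd t$ is a Riemann sum for $\iint w$. For large $k$, it is therefore at least $c_0p_*/4$.

Let $\chi(y)$ be a cutoff that is supported in the set of these $y$ and equals one at distance at least $2h/k$ from $0$ and $h$. We let the entropy change only on the support of $\tilde w$, by setting
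\[
S'\coloneqq(1-\chi)S+\chi\Bigl(S(0,y)+\bigl(S(h,y)-S(0,y)\bigr)\frac{\int_0^t\tilde w\dd t'}{\int_0^h\tilde w\dd t'}\Bigr).
\]
Then $S'=S$ on the boundary of the square, and $|S'-S|\le Ch$. Moreover, $S'_t=(1-\chi)S_t+\Sigma$, where $\Sigma$ is supported in the support of $\tilde w$ and
\[
|\Sigma|\le C/p_*,\qquad \int_0^h|\Sigma|\dd t\le Ch.
\]
We do this in all squares, and we put $S'=S$ in the margin. For small $h$, the new pair lies within $2\epsilon$ of $\cK_*$. We remove its flux exactly, which changes $z$ by at most $C_*\sqrt\epsilon$. For small $\epsilon$, the result $(z',S')$ is strictly admissible, and on the support of $\tilde w$ it has $P'\le2p_*$ and $W'\le2(V'-W')$.

On that support, \eqref{eq:density} is at most $Cp_*^{q-1/\gamma}|S'_t|^q$, since $W'=S'(P')^{-1/\gamma}$. Elsewhere it is at most $C_*|S'_t|^q$. The cost is thus bounded by
\[
Cp_*^{q-1/\gamma}p_*^{1-q}+C_*(1/k+h)=Cp_*^{1-1/\gamma}+C_*(1/k+h),
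\]
which is less than $\delta$ for a suitable choice of the parameters. Finally, $S'-S$ is Lipschitz and has compact support in the interior of $R$. Mollifying it makes $S'$ smooth, preserves strict admissibility, and changes the cost by as little as we wish.
\end{proof}

\section{Proof of the Main Results}\label{sec:proof}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Clearly (a) implies (b). Assume (b). Along a subsequence, the conservative variables converge almost everywhere. Since $\rho>0$, so does $\rho_nv_n^2+p_n$. This function is bounded by $2E_n$, so it converges in $L^1(\Omega)$, and \eqref{eq:massmom} follows. Integrating $\res_3$ over $[0,t]\times D$ gives \eqref{eq:total} for almost every $t$, and by continuity for all $t$.

Now assume (c). By Lemma \ref{lem:smooth}(1) and a diagonal argument, it suffices to treat a smooth target $\bar u$ and one integer $q\ge2$. We construct mixtures as required by Proposition \ref{prop:real}. We move the two lines outwards slightly, so that $\bar u$ is constant near them. Put
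\[
\bar e\coloneqq\bar P\bar V/\kappa,\qquad \bar J(t,y)\coloneqq-\int_0^y(\bar e_t+\bar P\bar V_t)\dd y'.
\]
Then $\bar J$ vanishes near $y=0$ and, because of \eqref{eq:total}, also near $y=Y$.

Let $\alpha>0$ be small and $\tau\coloneqq\alpha^q$. Constants in the rest of the proof do not depend on $\alpha$. Let $k(t)$ increase smoothly from $0$ on $[0,\tau/3]$ to $\tau$ on $[2\tau/3,T]$, with $\dot k\le C$. Choose two cutoffs in time. The first, $\chi_1$, has compact support in $(\tau,T)$ and equals one on $[\tau+\tau^2,T-\tau^2]$. The second, $\chi_2$, equals one on $[0,\tau-\tau^2]$ and vanishes on $[\tau,T]$. Define $z$ by
\[
(V,v,P)=(\bar V,\bar v,\bar P),\qquad J=\chi_1\bar J,\qquad e=\bar e-k+\int_0^t(1-\chi_1-\chi_2)\bar J_y\dd t'.
\]
Then $e_t+PV_t+J_y=-\chi_2\bar J_y-\dot k$, so $z$ solves \eqref{eq:L} on $R'\coloneqq[\tau,T]\times[0,Y]$. The integral in the definition of $e$ is $O(\tau^2)$ and vanishes for $t\le\tau-\tau^2$. Hence $\kappa\le\theta\le\kappa+C\tau$ on $R$, with $\theta=\kappa$ for $t\le\tau/3$ and $\theta>\kappa$ on $R'$.

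On $R'$ we apply Proposition \ref{prop:flux} with a sufficiently small $\delta\le\alpha$. Taking $\epsilon$ small there, we can then remove the flux exactly by Lemma \ref{lem:small}. The new field, again called $z$, is unchanged for $t\le\tau$. On $R'$ it has values in $\cO$ and solves \eqref{eq:L} with $J=0$. Outside a set of measure $O(\alpha)$, its components $(V,v,P,e)$ are within $O(\alpha)$ of $(\bar V,\bar v,\bar P,\bar e)$.

We define $S$ on $R$ by $W=(1-\alpha)bV$. Then $(z,S)$ is a mixture, and it is strictly admissible on $R'$. For $t\le\tau$, the functions $Q$, $Q^*$ and $1/W$ are bounded by a constant, and $V^*\ge\alpha\bar V$. The cost of these times is therefore at most $C\tau\alpha^{1-q}=C\alpha$. On $R'$ we apply Proposition \ref{prop:cost} with $\delta$ so small that the cost there is at most $\alpha$, and that $(V,W,v,P)$ changes by at most $\alpha$ outside a set of measure $\alpha$.

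As $\alpha\to0$, we have $b\to1$ in measure, and $W(0,\cdot)=(1-\alpha)\bar V(0,\cdot)$. All assumptions of Proposition \ref{prop:real} hold, and (a) follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pinn}]
A weak solution in $\cX$ satisfies \eqref{eq:massmom} and \eqref{eq:total}. For the sequence from Theorem \ref{thm:main}(a), Definition \ref{def:approx} implies that the initial and boundary terms of $\mathcal L_q$ tend to zero for all $q<\infty$. Networks with one hidden layer and $\tanh$ activation are dense in $C^1(\Omega)$ \cite[Theorem 4.1]{Pinkus}. We apply this to $v_n$ and to the preimages of $\rho_n$ and $p_n$ under the softplus function. As $\res$ is continuous from $C^1$ to $C^0$, this proves (1). For (2), we apply the same argument to the flows from Lemma \ref{lem:smooth}(2).
\end{proof}

\section{Discussion}\label{sec:discussion}
For the Euler equations, the classical loss has infimum zero in the presence of shocks, and this infimum is approached by accurate approximations. It is also approached by approximations of every other flow in $\cX$ that has the same data and satisfies \eqref{eq:massmom} and \eqref{eq:total}. The explanation for the failure of classical PINNs given in \cite{CG} therefore rests on a bound for the approximations, which the loss does not provide. The same holds for error estimates. Even for constant solutions, there is no bound of the $L^1$ error by a function of the loss that vanishes at zero. Since the dual norms used in \cite{CG} are dominated by $L^q$ norms, their PDE residual has the same defect. An entropy term or a constraint on the range is thus needed even when the exact solution is smooth and unique.

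The results have limits. Our flows contain thin layers of very high and very low density, and velocities that tend to infinity. Density, momentum, energy and pressure converge in $L^1$, but the velocity converges only in measure. The construction gives no useful bound on the size of the networks, and we do not claim that training finds them. The statements concern the integrated loss, and not its values on a fixed set of collocation points.

Planar extension gives the same approximations for planar flows in several space dimensions. We do not know the set of all limits in that case, nor in one dimension for $q=\infty$. We have not treated $\gamma\ge3$. For $\gamma=3$, thermal and kinetic energy exert the same pressure, so the interval $(\kappa,2)$ on which the construction relies is empty.

\appendix
\section{Periodic Patterns with Large Energy Flux}\label{apx:chain}
We prove Lemma \ref{lem:cell}. The patterns are built from a ring of $n$ unit masses joined by controllable springs,
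\begin{equation}\label{eq:chain}
\dot r_j=v_{j+1}-v_j,\qquad \dot v_j=P_{j-1}-P_j,\qquad \dot e_j=-P_j\dot r_j,\qquad P_j=\frac{\theta_je_j}{r_j},\qquad j\in\mathbb Z/n\mathbb Z.
\end{equation}
Let $\Gamma_n$ be the set of states with $r_j,e_j>0$ for which the averages of $r_j$, $v_j$ and $e_j+v_j^2/2$ over $j$ are $1$, $0$ and $1$. These averages are conserved. The set $\Gamma_n$ is connected, since it is convex in the variables $(r_j,v_j,e_j+v_j^2/2)$. We put $\theta_*\coloneqq(\kappa+2)/2$.

\subsection{A Wave Train}
The following wave resembles Newton's cradle: one mass moves at a time and passes its energy to the next.

\begin{lemma}\label{lem:train}
For every $K'$ there are $n$ and a smooth time-periodic solution of \eqref{eq:chain} in $\Gamma_n$, with $\theta_j\equiv\theta_*$, whose time averages are independent of $j$ and satisfy $\langle P_j\rangle\le3$ and $F\coloneqq\langle P_jv_j\rangle\ge K'$.
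\end{lemma}

\begin{proof}
Let $n\ge4$, $0<\epsilon\le\delta\le1/4$ and $g\coloneqq1+\theta_*$. Let $\mathcal P\subset L^1(\R/n\mathbb Z)$ be the closed convex set of even probability densities $\mathsf P$ that are nonincreasing on $[0,n/2]$ and have mass at most $\delta$ outside $[-\delta,\delta]$. With $\Lambda(s)\coloneqq(1-|s|)_+$, we define
\[
\mathsf r\coloneqq\epsilon+(\Lambda*\mathsf P)(0)-\Lambda*\mathsf P,\qquad \mathcal T\mathsf P\coloneqq\mathsf r^{-g}\Big/\int\mathsf r^{-g}.
\]
Averaging over unit intervals preserves evenness and monotonicity on $[0,n/2]$. So $\mathsf r$ is even, nondecreasing on $[0,n/2]$ and $1$-Lipschitz, and $\mathsf r(0)=\epsilon$. By Chebyshev's integral inequality,
\[
\mathsf r(\delta)-\epsilon=\int(\delta-|s|)_+\Bigl(\mathsf P(s)-\frac{\mathsf P(s+1)+\mathsf P(s-1)}{2}\Bigr)\dd s\ge\frac\delta2(1-\delta)-\frac{\delta^2}{2}\ge\frac\delta4.
\]
Since $\int\mathsf r^{-g}\ge(2\epsilon)^{1-g}$, the mass of $\mathcal T\mathsf P$ outside $[-\delta,\delta]$ is at most $n(4/\delta)^g(2\epsilon)^{g-1}$. For small $\epsilon$, the map $\mathcal T$ therefore sends $\mathcal P$ into itself. It is continuous, and its range is precompact by the Arzel\`a--Ascoli theorem. Schauder's theorem gives a fixed point $\mathsf P$, which is smooth by bootstrapping. One checks directly that
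\[
P_j=\mathsf P(t-j),\qquad r_j=\mathsf r(t-j),\qquad v_j=\int_{t-j}^{t-j+1}\mathsf P\dd s-\frac1n,\qquad e_j=\frac{P_jr_j}{\theta_*}
\]
solves \eqref{eq:chain} with $\sum_jv_j=0$.

As $\delta\to0$, the density $\mathsf P$ tends to a Dirac mass, $\mathsf r\to1-\Lambda$ uniformly, and $\int\mathsf P\mathsf r\to0$. Also $\int\mathsf P(s)\int_s^{s+1}\mathsf P\dd s'\dd s\to1/2$, by symmetry in $s$ and $s'$. The averages $\bar r$ and $\bar\cE$ of $r_j$ and $e_j+v_j^2/2$, and the time averages, thus satisfy
\[
\bar r\to1-\frac1n,\qquad \bar\cE\to\frac1{2n}\Bigl(1-\frac1n\Bigr),\qquad \langle P_j\rangle=\frac1n,\qquad \langle P_jv_j\rangle\to\frac1n\Bigl(\frac12-\frac1n\Bigr).
\]
We rescale to $\bar r=\bar\cE=1$ as in \eqref{eq:sym}. This multiplies $P_j$ by $\bar r/\bar\cE$ and $P_jv_j$ by $\bar r/\bar\cE^{3/2}$. Afterwards $\langle P_j\rangle\to2$, and the limit of $\langle P_jv_j\rangle$ is at least $\sqrt{2n}\,(1-2/n)$. We take $n$ large and then $\delta$ small.
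\end{proof}

\subsection{Proof of Lemma \ref{lem:cell}}
Let $\delta$, $K$ and $\epsilon$ be as in Lemma \ref{lem:cell}. Put $A\coloneqq30/\delta$, and apply Lemma \ref{lem:train} with $K'=A(K+1)$. We will start the wave from rest, run it for a variable time, and stop it again.

\emph{Step 1: Starting and stopping.} Let $Z_\sigma$, $-1\le\sigma\le0$, be a continuous path in $\Gamma_n$ from the state $r_j=e_j=1$, $v_j=0$ to the state of the wave at $t=0$. Put $Z_\sigma=Z_0$ for $\sigma\ge0$, and $\sigma_+\coloneqq\max(\sigma,0)$. Let $\beta_0$ be smooth and nondecreasing, equal to zero on $(-\infty,0]$ and to $(2-\kappa)/4$ on $[1,\infty)$. We solve \eqref{eq:chain} with the state $Z_\sigma$ at $t=0$ and the feedback
\[
\theta_j=\theta_*-\beta(t)\tanh\dot r_j,\qquad \beta(t)\coloneqq\beta_0(t-\sigma_+)-\beta_0(-t).
\]
Then $\theta_j$ lies in the interval $I$ of all numbers within $(2-\kappa)/4$ of $\theta_*$. On $[0,\sigma_+]$ the solution is the wave train, if $\sigma>0$. For $a_j\coloneqq e_jr_j^{\theta_*}$ we find
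\[
\frac{\mathrm d}{\mathrm dt}\ln a_j=\beta(t)\,\frac{\dot r_j\tanh\dot r_j}{r_j}.
\]
So $a_j$ is minimal on $[0,\sigma_+]$. Since $r_j,e_j\le n$, all these solutions exist for all times and stay in one compact subset of $\Gamma_n$. Their derivatives are bounded uniformly in $t$ and $\sigma$.

Call a state \emph{at rest} if $v_j=0$ for all $j$ and all $P_j$ are equal. For $t\ge\sigma_++1$ the system is autonomous. By LaSalle's principle, $\dot r_j\equiv0$ on each limit set, so the limit sets consist of states at rest. The continuous function
\[
n-\min\Bigl\{\sum_ja_j\tilde r_j^{-\theta_*}:\ \tilde r_j>0,\ \sum_j\tilde r_j=n\Bigr\}
\]
is nonnegative on $\Gamma_n$, vanishes exactly at the states at rest, and is nonincreasing along the autonomous flow. By Dini's theorem, the distance of the solution to the states at rest tends to zero as $t-\sigma_+\to\infty$, uniformly in $\sigma$. The same holds as $t\to-\infty$.

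\emph{Step 2: From the chain to a field.} Let $\omega$ be an even mollifier supported in $[-\eta,\eta]$. Let $v^0(t,y)=v_j$ for $j-1<y<j$, and let $P^0$ be piecewise linear in $y$ with $P^0(t,j)=P_j$. We define
\begin{align*}
V&=\eta+\sum_j(r_j-\eta)\,\omega(y-j), & v&=\omega*v^0,\\
e&=\frac{\eta P}{\theta_*}+\sum_j\bigl(e_j+c(t)\bigr)\,\omega(y-j), & P&=\omega*P^0,
\end{align*}
where the sums run over $j\in\mathbb Z$. We choose $c(t)$ so that the mean of $\cE$ over $y$ is one. Then $|c|+|\dot c|=O(\eta)$. The first two equations of \eqref{eq:L} hold, and the means of $V$ and $v$ are one and zero. The function
\[
e_t+PV_t=\frac{\eta P_t}{\theta_*}+\sum_j\bigl(\dot c+(P-P_j)\dot r_j\bigr)\,\omega(y-j)
\]
has mean zero, because the mean of $\cE$ is constant. Its $L^1$ norm over a period is $O(\eta)$. Hence $J\coloneqq-\int_{1/2}^y(e_t+PV_t)\dd y'$ is $n$-periodic and $O(\eta)$, and we obtain a solution $z$ of \eqref{eq:L}.

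Since $V\ge\eta$ and $e/V$ is bounded below uniformly in $\eta$, we have $\hat J=O(\sqrt\eta)$. Also, $\theta$ lies within $O(\eta)$ of $I$. These bounds are uniform in $t$ and $\sigma$. We fix $\eta$ so that $|\hat J|\le\epsilon/2$ and $\theta$ lies within $\delta/2$ of $I$. The range of $z$ then lies in a compact subset of $\cO$ that does not depend on $\sigma$.

\emph{Step 3: Returning to a constant state.} Let $\bar z(t)=(1,0,\bar P(t),1,\bar\cF(t))$ be the mean of $z$ over $y$. Then $z=\bar z+\cD(\psi,H)$, where $\psi$ and $H$ are the periodic solutions of $\psi_{yy}=V-1$ and $H_y=\cE-1$ with mean zero. They and their first derivatives are uniformly bounded. Let $\chi(t)$ be a cutoff that equals one on $[-T_1,\sigma_++T_1]$, vanishes outside $[-2T_1,\sigma_++2T_1]$, and has $|\dot\chi|+|\ddot\chi|\le C/T_1$. We replace $z$ by the solution
\[
\bar z+\cD(\chi\psi,\chi H)=(1-\chi)\bar z+\chi z+O(1/T_1).
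\]
If the chain is at rest, then $v=J=0$ and $P$ is independent of $y$. In that case, convex combinations of $z$ and $\bar z$ also have $J=0$ and obey the same bounds on $\theta$. By Step 1, we can therefore fix $T_1$ so large that the new field has $|\hat J|\le2\epsilon/3$ and $\theta$ within $\delta$ of $I$, for all $\sigma$. In particular, $\kappa+\delta\le\theta\le2-\delta$.

Outside the support of $\chi$, the field depends only on $t$. There, $P$ and $\cF$ may be changed freely as functions of $t$. During one more unit of time at each end, we interpolate them to $\theta_0$ and $0$. For $\sigma=-1$, the chain is at rest at all times. We extend the family to $-3\le\sigma\le-1$, by first shrinking the amplitude of $\chi$ to zero and then interpolating linearly from the remaining field, which depends only on $t$, to $z_0$.

We now have smooth solutions that depend continuously on $\sigma\ge-3$ and satisfy the above bounds on $\theta$ and $\hat J$. Their ranges lie in a compact subset of $\cO$ that is independent of $\sigma$ and $\theta_0$. They equal $z_0$ for $\sigma=-3$, and for all $\sigma$ when $t\notin[-T_2,\sigma_++T_2]$, where $T_2\coloneqq2T_1+1$.

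\emph{Step 4: The means.} By \eqref{eq:L}, the time integrals of $P-\theta_0$ and $\cF$ do not depend on $y$. We evaluate them at $y=1/2$. For $0\le t\le\sigma_+$ we have there $J=0$, $v=v_1$ and $P=(P_0+P_1)/2$, and $(P_0-P_1)v_1$ is the derivative of $v_1^2/2$. Lemma \ref{lem:train} thus gives
\[
\int_\R\cF\dd t=F\sigma_++O(1),\qquad \Bigl|\int_\R(P-\theta_0)\dd t\Bigr|\le3\sigma_++O(1),
\]
with constants independent of $\sigma$.

Let $L$ be large. For $0\le s\le K+1$ we put $\sigma\coloneqq-3+ALs/F\le L$, and we repeat the corresponding solution periodically in time with period $AL$. It equals $z_0$ outside the translates of $[-T_2,L+T_2]$, which have density at most $2/A\le\delta$. In the remaining times we add to $P$ a multiple of a fixed bump in $t$, so that the mean of $P$ becomes $\theta_0$. The height needed is at most $5/(A-2)\le\delta/4$. The mean of $\cF$ is $s+O(1/L)$, and we make it equal to $s$ by adding a constant. For large $L$ we still have $|\hat J|\le3\epsilon/4$. Both corrections are continuous in $s$ and vanish for $s=0$.

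For $s<0$ we use the reflection $(y,v,\cF)\mapsto(-y,-v,-\cF)$. Finally, we mollify the family in $s$ with a narrow even kernel and subtract the small resulting error at $s=0$. This preserves \eqref{eq:L} and the means for $|s|\le K$, and it gives a smooth family with all the properties stated in Lemma \ref{lem:cell}. \qed

\end{document}
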